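# Robust Risk Minimization to Statistical Precision in Nearly Linear Time for Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the worst-case loss over a divergence ball of radius $\rho/n$ around $n$ observations regularizes by variance. In dimension $d$, this can lower the excess risk from order $n^{-1/2}$ to order $d/n$. Existing general solvers need far more than linear time to reach that precision. We remove this gap, up to logarithmic factors, for bounded convex Lipschitz losses on a Euclidean ball, without smoothness or strong convexity. Our first algorithm makes one pass over the data, runs in time $\widetilde O(nd)$, and satisfies the variance-regularized oracle inequality with a computable upper confidence bound. Our second solves the empirical robust problem itself to accuracy $O((d+\rho)/n)$ in time $\widetilde O(nd)$, for a class of $f$-divergences that includes each Cressie–Read divergence. The first algorithm also solves Lipschitz stochastic exp-concave optimization over a ball in time $\widetilde O(d^2/\epsilon)$, answering the strong form of a question of Koren. Both algorithms extend to general convex bodies at an additional cost of $\widetilde O(d^3)$.

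## 1 Introduction

A statistical guarantee for an estimator applies only if we compute the estimator to the precision that the guarantee describes. When the statistical error is of order $n^{-1/2}$, one pass of stochastic gradient descent (SGD) is precise enough. Distributionally robust optimization promises smaller errors, and so it asks more of the solver. We study whether these smaller errors are available in the running time of SGD.

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, let $\xi_1,\dots,\xi_n$ be i.i.d., and let $\ell(\cdot;\xi)$ be convex with a subgradient selection $g(\cdot;\xi)$. Write $R(x)=\mathbb E\,\ell(x;\xi)$ and $\sigma^2(x)=\operatorname{Var}\ell(x;\xi)$. For a convex function $f$ with $f(1)=0$, the robust problem is

$$
\underset{x\in\mathcal X}{\text{minimize}}\quad \Phi(x):=\max_{p\in\mathcal P_{\rho,n}}\sum_{i=1}^n p_i\ell(x;\xi_i),
\qquad
\mathcal P_{\rho,n}:=\Big\{p\ge0:\ \sum_i p_i=1,\ \sum_i f(np_i)\le\rho\Big\}.
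\tag{1}
$$

Take $f(t)=\frac12(t-1)^2$ and losses in $[0,M]$. Duchi and Namkoong [6] show that, with high probability, a minimizer $\widehat x$ of (1) satisfies

$$
R(\widehat x)\le \Phi(\widehat x)+C\frac{M\rho}{n}\le\inf_{x\in\mathcal X}\Big\{R(x)+C'\sigma(x)\sqrt{\frac\rho n}\Big\}+C'\frac{M\rho}{n}.
\tag{2}
$$

Here $\rho$ must exceed the complexity of the loss class, which is $d$ up to logarithms for Lipschitz losses. If the loss has small variance at the optimum, the excess risk is of order $d/n$, with no curvature assumption.

Namkoong and Duchi [18] developed a bandit mirror descent method to obtain such guarantees at the cost of SGD. Their iterations are nearly as cheap as those of SGD, but their iteration bound is of order $(1+\rho)/\epsilon^2$ for accuracy $\epsilon$. To preserve (2) we need $\epsilon\approx d/n$, and the bound becomes quadratic in $n$. Later methods [4, 15] improve the dependence on $\rho$ and retain the term $\epsilon^{-2}$, which is unavoidable in high dimension [20]. Cutting-plane methods avoid that term by making about $d$ passes over the data. The table gives the resulting bounds for $M=1$, $\rho=d$, $\epsilon\approx d/n$ and $n\ge d^2$, omitting logarithms.

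| Method | Subgradient queries | Time |
|---|---|---|
| Bandit mirror descent [18] | $n^2/d$ | $n^2$ |
| Multilevel Monte Carlo [15] | $n^2/d^2$ | $n^2/d$ |
| Full-batch cutting planes [10, 14] | $nd$ | $nd^2$ |
| This paper | $n$ | $nd$ |

We work in the following model. The set $\mathcal X$ contains a ball of known radius $r$ about the origin and lies in the concentric ball of known radius $\kappa r$. It has a separation oracle that takes time $O(d^2)$. A *query* returns $\ell(x;\xi)$ and $g(x;\xi)$ for one observation at one point. *Time* counts real arithmetic operations, charging $O(d)$ per query. The letter $C$ denotes universal constants, and $\widetilde O$ hides polylogarithmic factors in the problem parameters, including $\kappa$ and the inverse failure probability. Each result specifies which of the following conditions it uses.

- **(A)** $0\le\ell(x;\xi)\le M$ for all $x\in\mathcal X$.
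- **(B)** $|\langle g(x;\xi),u-u'\rangle|\le M$ for all $x,u,u'\in\mathcal X$.
- **(E)** $\|g(x;\xi)\|_2\cdot\operatorname{diam}_2(\mathcal X)\le M$, and Euclidean projection onto $\mathcal X$ takes time $O(d)$.

Condition (B) is a Lipschitz condition in an arbitrary norm. Condition (E) is the usual setting of projected SGD, and it implies (B).

We obtain three results. Each takes time $\widetilde O(nd+d^3)$, which improves to $\widetilde O(nd)$ for all $n$ and $d$ under (E).

1. Under (A), one query per observation gives a point and an upper confidence bound satisfying the analogue of (2) with $\rho=\widetilde O(d)$ (Theorem 1).
2. For $\alpha$-exp-concave losses, the same algorithm has excess risk $\widetilde O(d/(\alpha n))$, with no bound on the losses or their gradients. In the faster version under (E), $\alpha^{-1}$ becomes $\alpha^{-1}+M$ (Corollary 1).
3. Under (A), (B) and mild conditions on a fixed $f$, $\widetilde O(n)$ queries solve problem (1) to accuracy $O(M(d+\rho)/n)$ (Theorem 3 and Corollary 2).

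All three use a cutting-plane method driven by small batches. A batch of size about $1/\epsilon$ is far too small to estimate a subgradient to accuracy $\epsilon$. However, a cut only needs to preserve one fixed good solution. We bias each estimate so that this single one-sided comparison holds with high probability. In the one-pass algorithm, the bias comes from robust reweighting of the batch. In the solver for (1), it comes from slightly inflating a variance-reduction correction.

Minibatch and statistical-query cutting-plane methods are known [7, 8]. Those analyses make each estimate accurate in every direction, using at least order $\epsilon^{-2}$ samples per cut. Testing each iterate on about $1/\epsilon$ fresh samples goes back to Angluin's conversion of mistake bounds into sample bounds [1], and Maass and Turán [16] obtained mistake bounds for halfspaces from cutting planes. We use the cutting-plane method of Lee, Sidford and Wong [14], the accuracy certificates of Nemirovski, Onn and Rothblum [19], and a modification of the SVRG estimator [11]. Robust minibatch gradients and a dyadic search over the divergence multiplier appear in [15]. Inflating an empirical mean to absorb its fluctuations is familiar from localized risk bounds [3].

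Second-order online methods attain fast rates in one pass [9, 12], but spend at least order $d^2$ time per observation. Koren [13] asked whether stochastic exp-concave optimization admits faster algorithms, ideally with total time $\widetilde O(d^2/\epsilon)$. The best earlier fast-rate bound we know is $\widetilde O(d^3/\epsilon)$ [17]. For nonsmooth finite sums in high dimension, the complexity is about $\min\{\epsilon^{-2},n+\sqrt n/\epsilon\}$ even with a proximal oracle [21]. Theorem 2 improves on this when $d\ll\sqrt n\ll1/\epsilon$, using subgradients only.

Section 2 describes the cutting-plane procedure. Section 3 gives the one-pass guarantees, and Section 4 gives the solver for problem (1). Proofs are in Appendix A.

## 2 A cutting-plane procedure with certificates

We use one result on cutting planes as a black box.

**Lemma 1** (Lee, Sidford and Wong [14, Theorem 31]). *Let $\zeta\in(0,1/2)$. There is a randomized method that proposes points $z_1,z_2,\ldots\in\mathbb R^d$ and receives an arbitrary unit vector $a_t$ after each proposal. It makes $O(d\log(d/\zeta))$ proposals and takes time $O(d^3\log^{O(1)}(d/\zeta))$. With probability at least $1/2$, the set*

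$$
\{u\in[-2,2]^d:\ \langle a_t,z_t-u\rangle\ge0\text{ for all }t\}
$$

*contains no Euclidean ball of radius $\zeta$.*

The theorem in [14] is phrased for a separation oracle. The method either finds an accepted point or returns a thin polytope whose constraints come from the box and from relaxations of the oracle's answers. Lemma 1 is the case in which every proposal is rejected, with the expected costs truncated by Markov's inequality.

We need weights on the proposed points as well as a small remaining set. The next lemma is a version of the certificate construction in [19]; see also [10]. We prove it in Appendix A.1.

**Lemma 2.** *For $\theta,\delta\in(0,1/2]$, there is a procedure $\mathsf{Cut}(\theta,\delta)$ that sequentially requests vectors $v_t$ at points $x_t\in\mathcal X$ and then returns a probability vector $\lambda$ on its requests. It makes at most*

$$
N=\big\lceil Cd\log(2d\kappa/\theta)\log(2/\delta)\big\rceil
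$$

*requests and takes time $\widetilde O(d^3)$, excluding the time to form the $v_t$. Suppose that $\langle v_t,u-x_t\rangle\le V$ for all $t$ and all $u\in\mathcal X$. Then, with probability at least $1-\delta$,*

$$
\sum_t\lambda_t\langle v_t,x_t-u\rangle\le\theta V\qquad\text{for all }u\in\mathcal X.
\tag{3}
$$

The vectors $v_t$ need not be subgradients of a common function. To use (3), we fix one comparator $u$ and bound $\langle v_t,x_t-u\rangle$ from below for all $t$ simultaneously. This takes a union bound over $\widetilde O(d)$ scalar events, and it allows $\lambda$ to depend on the data in any way.

## 3 One-pass guarantees

In this section $f(t)=\frac12(t-1)^2$. We reweight batches of size $m$ within $\mathcal P_{\rho_0,m}$, where $\rho_0$ is only logarithmic. Set $\tau=\rho_0/m$. For $Y\in\mathbb R^m$ with mean $\overline Y$ and variance $s^2=\frac1m\sum_i(Y_i-\overline Y)^2$, define

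$$
p_i(Y)=\frac{1+\gamma(Y_i-\overline Y)}{m},
\qquad
\gamma=\min\Big\{\frac{\sqrt{2\tau}}{s},\ \frac1{\overline Y-\min_iY_i}\Big\},
\tag{4}
$$

with $\gamma=0$ if $s=0$. Weights of this form underlie the variance expansion in [6]. They are nonnegative and satisfy $\sum_if(mp_i)=\frac12m\gamma^2s^2\le\rho_0$, so $p(Y)\in\mathcal P_{\rho_0,m}$.

**Lemma 3.** *Let $Y_1,\dots,Y_m$ be i.i.d. with mean $\mu$ and variance $\sigma^2$, taking values in an interval of length $b$. With probability at least $1-4e^{-\rho_0}$,*

$$
p(Y)^\top Y\ge\mu-4b\tau
\qquad\text{and}\qquad
\max_{p\in\mathcal P_{\rho_0,m}}p^\top Y\le\mu+4\sigma\sqrt\tau+6b\tau.
$$

See Appendix A.2 for the proof. The first inequality has no variance term. We apply it at the current iterate, whose variance may be large, and apply the second at the comparator.

---

**Algorithm 1** One-pass robust cuts

1. Input $\delta\in(0,1)$. Let $N$ be the request bound of $\mathsf{Cut}(\frac1{2n},\frac\delta2)$. Set $m=\lfloor n/N\rfloor$, $\rho_0=\log(16N/\delta)$ and $\tau=\rho_0/m$.
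2. Run $\mathsf{Cut}(\frac1{2n},\frac\delta2)$. At each request $x_t$:
   - read $m$ new observations and set $Y_i=\ell(x_t;\xi_i)$;
   - answer $v_t=\sum_ip_i(Y)\,g(x_t;\xi_i)$ and record $U_t=p(Y)^\top Y$.
3. Return $\widehat x=\sum_t\lambda_tx_t$ and $U=\sum_t\lambda_tU_t+4M\tau$.

If $n<N$, return $\widehat x=0$ and $U=M$.

---

The vector $v_t$ is the mean subgradient plus $\gamma$ times the empirical covariance between the loss and its subgradient. Running sums and a running minimum determine it. Each observation can therefore be discarded after one query and $O(d)$ operations.

### 3.1 Variance regularization

Write

$$
\Lambda=\log(e\,nd\kappa/\delta),\qquad \tau_n=\frac{d\Lambda^3}{n}.
$$

**Theorem 1.** *Algorithm 1 makes at most one query per observation and takes time $\widetilde O(nd+d^3)$.*

*(a) Under (A), with probability at least $1-\delta$,*

$$
R(\widehat x)\le U\le\inf_{x\in\mathcal X}\big\{R(x)+C\sigma(x)\sqrt{\tau_n}\big\}+CM\tau_n.
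$$

*(b) Suppose instead that $|\ell(x;\xi)-\ell(u;\xi)|\le M$ for all $x,u\in\mathcal X$, and that $R$ is finite with a minimizer $x^\star$. Suppose also that, for some $B>0$ and $\beta\in[0,1]$,*

$$
\operatorname{Var}\big(\ell(x;\xi)-\ell(x^\star;\xi)\big)\le B\big(R(x)-R(x^\star)\big)^\beta\qquad\text{for all }x\in\mathcal X.
$$

*Then, with probability at least $1-\delta$,*

$$
R(\widehat x)-R(x^\star)\le C(B\tau_n)^{1/(2-\beta)}+CM\tau_n.
$$

*(c) If (E) also holds, use projected SGD in place of Algorithm 1 when $n<d^2$. The conclusions of (a) and (b) continue to hold, and the time is $\widetilde O(nd)$ for all $n$ and $d$.*

The proof is in Appendix A.3. Part (a) is the guarantee of robust minimization, and part (b) gives the usual fast rates of empirical risk minimization. Algorithm 1 attains both with the same $\widehat x$, which it computes without knowing $M$, $\sigma$, $B$ or $\beta$. Neither (a) nor (b) involves a Lipschitz constant.

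Under (A), both error terms in (a) are necessary up to logarithms for $n\ge d\ge2$. Indeed, classification on $d$ points is the convex problem with loss $|x_j-y|$ on $[0,1]^d$. Multiplying this loss by $M$ in the noiseless case, and by $\sigma\le M$ in the noisy case, turns the classical lower bounds [5, Chapter 14] into $\Omega(Md/n)$ and $\Omega(\sigma\sqrt{d/n})$.

### 3.2 Exp-concave losses

An exp-concave loss has only logarithmic oscillation on a slightly smaller domain. Theorem 1(b) therefore covers unbounded losses, such as those of log-optimal portfolio selection.

**Corollary 1.** *Suppose that $e^{-\alpha\ell(\cdot;\xi)}$ is concave on $\mathcal X$ for some $\alpha>0$, and that $\ell(x;\xi)$ is finite and integrable at interior points $x$. For $n\ge2$, run Algorithm 1 on $(1-\frac1n)\mathcal X$. It takes time $\widetilde O(nd+d^3)$ and, with probability at least $1-\delta$,*

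$$
R(\widehat x)-\inf_{x\in\mathcal X}R(x)\le\frac{Cd\Lambda^4}{\alpha n}.
$$

*If (E) also holds, then for $\epsilon\in(0,M]$, excess risk $\epsilon$ is attainable with probability at least $1-\delta$ using $\widetilde O((\alpha^{-1}+M)d/\epsilon)$ observations and time $\widetilde O((\alpha^{-1}+M)d^2/\epsilon)$.*

See Appendix A.4. The last bound is the total running time that Koren [13] asked for. The nearly linear cost per observation is amortized over batches.

## 4 Solving the empirical robust problem

Algorithm 1 matches the statistical guarantee of problem (1) without solving it. We now compute an approximate minimizer and the optimal value of (1). Throughout this section the data are fixed and arbitrary, and probabilities refer only to the algorithm.

### 4.1 Variance reduction without smoothness

Consider a finite sum $F=\frac1n\sum_iF_i$ of convex functions on $\mathcal X$, with subgradient selections $g_i$ and $\bar g=\frac1n\sum_ig_i$. Assume that

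$$
|\langle g_i(x),u-u'\rangle|\le G\qquad\text{for all }i\text{ and all }x,u,u'\in\mathcal X.
\tag{5}
$$

Without smoothness, the SVRG correction $g_i(x)-g_i(y)$ can stay large even when $x$ and $y$ are both nearly optimal. Its inner product with $x-x^\star$ is better behaved. It is a difference of two nonnegative quantities, and the subtracted one is the error at $x^\star$ of the tangent to $F_i$ at $y$. Inflating the correction absorbs the fluctuations of the first quantity. Drawing the next snapshot $y$ from the certificate weights then contracts the second.

---

**Algorithm 2** Cuts with an inflated correction

1. Input $\epsilon\in(0,G]$. Set $\theta=\epsilon/(128G)$ and let $N$ be the request bound of $\mathsf{Cut}(\theta,\theta)$. Set $k=\log(2N/\theta)$, $m=\lceil960Gk/\epsilon\rceil$ and $y=0$.
2. Repeat for $\lceil\log_4(6G/\epsilon)\rceil$ epochs:
   - Compute $\bar g(y)$ by a full pass.
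   - Run $\mathsf{Cut}(\theta,\theta)$. At each request $x_t$, draw fresh independent uniform indices $i_1,\dots,i_m$ and answer
   $$
   v_t=\bar g(y)+\frac{10}{9}\cdot\frac1m\sum_{j=1}^m\big(g_{i_j}(x_t)-g_{i_j}(y)\big).
   $$
   - Draw $t\sim\lambda$ and set $y\leftarrow x_t$.
3. Return $y$.

---

**Theorem 2.** *Assume (5) and let $\epsilon\in(0,G]$. With probability at least $1-\delta$, the best of $O(\log(2/\delta))$ independent runs of Algorithm 2 satisfies $F(y)\le\min_{\mathcal X}F+\epsilon$. The total cost is $\widetilde O(n+dG/\epsilon)$ queries and time $\widetilde O(nd+d^2G/\epsilon+d^3)$.*

We prove the theorem in Appendix A.5.

### 4.2 General $f$-divergences

Subtracting a multiple of $t-1$ from $f$ does not change $\mathcal P_{\rho,n}$, so we take $f\ge0$. We assume that $f:[0,\infty)\to[0,\infty]$ is closed, convex and finite near $1$, that $f(1)=0$, and that $\rho>0$. We also assume that scalar problems $\max_{0\le w\le W}\{aw-cf(w)\}$ with $c>0$ can be solved in constant time. They have closed-form solutions for the Cressie–Read family.

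The Lagrange dual of (1) is a finite sum, but its subgradients can be very large [18]. We control them by capping the ratios $np_i$ and confining the divergence multiplier to a dyadic interval. Call $W\ge2$ an *admissible cap* for accuracy $\epsilon$ if

$$
\sum_{i=1}^n(p_i-W/n)_+\le\frac{\epsilon}{2M}\qquad\text{for all }p\in\mathcal P_{\rho,n}.
\tag{6}
$$

**Theorem 3.** *Assume (A), (B) and the preceding conditions on $f$. Let $\epsilon\in(0,M]$ and let $W$ be an admissible cap. There is an algorithm that returns $\widehat x\in\mathcal X$ and $\widehat u\in\mathbb R$ such that, with probability at least $1-\delta$,*

$$
\Phi(\widehat x)\le\widehat u\le\min_{\mathcal X}\Phi+\epsilon.
$$

*It makes $\widetilde O(n+WMd/\epsilon)$ queries and takes time $\widetilde O(nd+WMd^2/\epsilon+d^3)$. Under (E), the term $d^3$ can be removed.*

The proof is in Appendix A.6. To choose a cap, suppose that $f(2)>0$, as holds for every Cressie–Read divergence. Convexity gives $f(w)\ge f(2)(w-1)$ for $w\ge2$. Hence every $p\in\mathcal P_{\rho,n}$ satisfies

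$$
np_i\le2+\frac{\rho}{f(2)}
\qquad\text{and}\qquad
\sum_i(p_i-2/n)_+\le\frac{\rho}{nf(2)}.
$$

By the first inequality, $W=2+\rho/f(2)$ is always admissible. For fixed $f$, this gives $\widetilde O(n+(1+\rho)Md/\epsilon)$ queries at every accuracy. By the second, $W=2$ is admissible once $\epsilon\ge2M\rho/(nf(2))$, which gives the following.

**Corollary 2.** *Under the assumptions of Theorem 3, suppose that $f(2)>0$. With probability at least $1-\delta$, problem (1) can be solved to accuracy*

$$
\epsilon=\frac{2M}{n}\Big(d+\frac{\rho}{f(2)}\Big)
$$

*with $\widetilde O(n)$ queries and time $\widetilde O(nd+d^3)$. Under (E), the time is $\widetilde O(nd)$.*

For $\rho\ge d$, this optimization error has the same order as the remainder in (2).

## 5 Discussion

For bounded convex Lipschitz losses on a ball, both the variance-regularized guarantee and a solution of the robust problem at that precision are available in the time of polylogarithmically many passes of SGD.

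These are complexity results. The method behind Lemma 1 is intricate, and we have not tested the algorithms numerically. They store $d\times d$ matrices, so they do not match the memory use of SGD. In Theorem 1, powers of $\log(1/\delta)$ multiply $d$, whereas the analysis of (2) adds $\log(1/\delta)$ to the complexity of the class. Finally, we do not claim that the dependence on $d$ or $W$ in Theorems 2 and 3 is optimal.

## A Proofs

### A.1 Proof of Lemma 2

Rescale so that $\mathcal X$ lies in the unit ball and contains the ball of radius $r=1/\kappa$. Set $\omega=\theta/2$ and $\zeta=\omega r/3$.

**Collecting cuts.** Propose the origin, then run the method of Lemma 1 independently $\lceil\log_2(2/\delta)\rceil$ times. Answer each proposal $z_t$ as follows.

- If $z_t\notin\mathcal X$, use a unit separator $a_t$, so that $\langle a_t,z_t-u\rangle\ge0$ for all $u\in\mathcal X$.
- If $z_t\in\mathcal X$, request $v_t$ at $x_t=z_t$ and use $a_t=v_t/\|v_t\|_2$. If $v_t=0$, stop and put all weight on this request, which satisfies (3).

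Pool the cuts from all runs. With probability at least $1-\delta/2$, one run succeeds, and then

$$
\max_{u\in[-1,1]^d}\min_t\langle a_t,z_t-u\rangle\le\zeta.
\tag{7}
$$

Otherwise a ball of radius $\zeta$ inside $[-2,2]^d$ would satisfy every cut.

A cut with $\langle a_t,z_t\rangle>2\sqrt d$ has $\langle a_t,z_t-u\rangle>\zeta$ throughout $[-1,1]^d$. We discard such cuts, which preserves (7). For a probability vector $\mu$ on the remaining cuts, define

$$
h(\mu)=\max_{u\in[-1,1]^d}\sum_t\mu_t\langle a_t,z_t-u\rangle
=\sum_t\mu_t\langle a_t,z_t\rangle+\Big\|\sum_t\mu_ta_t\Big\|_1.
$$

This convex function takes values in $[-1,3\sqrt d]$. By (7) and the minimax theorem, $\min h\le\zeta$.

**From $\mu$ to $\lambda$.** Suppose that $h(\mu)\le2\zeta$. Fix $u\in\mathcal X$ and set $u'=(1-\omega)u$. Since $2\zeta<\omega r$,

$$
\sum_t\mu_t\big(\langle a_t,z_t-u'\rangle-\omega r\big)<0.
\tag{8}
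$$

The point $u'+\omega ra_t$ belongs to $\mathcal X$, so each term with $z_t\notin\mathcal X$ is nonnegative. In particular, $\mu$ gives positive total weight to the requests. For a request, $ra_t\in\mathcal X$ implies

$$
\begin{aligned}
\|v_t\|_2\big(\langle a_t,x_t-u'\rangle-\omega r\big)
&=(1-\omega)\langle v_t,x_t-u\rangle+\omega\langle v_t,x_t-ra_t\rangle\\
&\ge(1-\omega)\langle v_t,x_t-u\rangle-\omega V.
\end{aligned}
$$

Take $\lambda_t\propto\mu_t/\|v_t\|_2$ on the requests. These weights do not depend on $u$, and (8) gives

$$
\sum_t\lambda_t\langle v_t,x_t-u\rangle\le\frac{\omega V}{1-\omega}\le\theta V.
$$

**Computing $\mu$.** It remains to minimize $h$ to accuracy $\zeta$. Its domain is a simplex of dimension less than $N$, whose outer and inner radii within its affine hull have ratio at most $N$.

Apply the first step of this proof to that simplex, answering requests with subgradients of $h$. Use $V=4\sqrt d$ and accuracy parameter $\zeta/(4\sqrt d)$. With probability at least $1-\delta/2$, the first two steps show that weights satisfying (3) exist for this auxiliary problem. By convexity, the requested point with the smallest value of $h$ is then $\zeta$-optimal, so we need not compute those weights.

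Each evaluation of $h$ and a subgradient takes time $O(Nd)$. This step therefore takes time $\widetilde O(N^3)=\widetilde O(d^3)$. The first step, including its separation calls, has the same bound. If we find no $\mu$ with $h(\mu)\le2\zeta$, we return the point mass on the first request. ∎

### A.2 Proof of Lemma 3

We first record the multiplicative Chernoff bounds that we need. Let $Y_1,\dots,Y_m\in[0,b]$ be i.i.d. with mean $\mu$, let $c\in(0,1]$, and let $k>0$. Each of the inequalities

$$
\overline Y\le(1+c)\mu+\frac{bk}{cm},
\qquad
\mu\le(1+c)\overline Y+\frac{(1+c)bk}{cm}
\tag{9}
$$

holds with probability at least $1-e^{-k}$. Indeed, convexity gives $\mathbb Ee^{\pm cY_i/b}\le\exp((e^{\pm c}-1)\mu/b)$. Both bounds follow from Markov's inequality, using $e^c-1\le c(1+c)$ and $1-e^{-c}\ge c/(1+c)$.

Now take the setting of Lemma 3 and put $q=\sqrt{2\tau}$. The empirical Bernstein inequality [2, Theorem 1] states that, with probability at least $1-3e^{-\rho_0}$,

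$$
|\overline Y-\mu|\le qs+3b\tau.
$$

Apply the first inequality of (9) to $(Y_i-\mu)^2\in[0,b^2]$ with $c=1$. With probability at least $1-e^{-\rho_0}$,

$$
s^2\le\frac1m\sum_i(Y_i-\mu)^2\le2\sigma^2+b^2\tau.
$$

Assume both events. Since $s^2/b\ge qs-bq^2/4$, definition (4) gives

$$
p(Y)^\top Y=\overline Y+\gamma s^2
\ge\overline Y+\min\{qs,s^2/b\}
\ge\overline Y+qs-\frac{b\tau}2
\ge\mu-4b\tau.
$$

Every $p\in\mathcal P_{\rho_0,m}$ satisfies $\|p-\mathbb 1/m\|_2\le\sqrt{2\rho_0}/m$. By the Cauchy–Schwarz inequality,

$$
p^\top Y\le\overline Y+qs\le\mu+2qs+3b\tau\le\mu+4\sigma\sqrt\tau+(3+2\sqrt2)b\tau.\qquad∎
$$

### A.3 Proof of Theorem 1

The cost follows from Lemma 2 and the $O(d)$ work per observation. We have $N\le Cd\Lambda^2$ and $1\le\rho_0\le C\Lambda$. If $n<N$, then $\tau_n$ is bounded below by a positive constant and the claims are trivial. Otherwise $1/n\le\tau\le C\tau_n$.

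Let $\ell_t(x)\in\mathbb R^m$ be the vector of losses at $x$ on batch $t$, and let $p_t=p(\ell_t(x_t))$. Since $p_t\ge0$, convexity gives

$$
\langle v_t,x_t-u\rangle\ge p_t^\top\big(\ell_t(x_t)-\ell_t(u)\big)\ge-M.
$$

Lemma 2 thus applies with $V=M$. With probability at least $1-\delta/2$,

$$
\sum_t\lambda_t\,p_t^\top\big(\ell_t(x_t)-\ell_t(u)\big)\le M\tau\qquad\text{for all }u\in\mathcal X.
\tag{10}
$$

The point $x_t$ depends only on earlier batches and on the randomness of $\mathsf{Cut}$. We may therefore apply Lemma 3 to batch $t$ conditionally on the past.

**Part (a).** Fix a deterministic $u$ that minimizes $R+4\sigma\sqrt\tau$ to within $M\tau$. Apply Lemma 3 to $\ell_t(x_t)$ and to $\ell_t(u)$ for each $t$. Except with probability $8Ne^{-\rho_0}=\delta/2$, every request satisfies

$$
R(x_t)\le U_t+4M\tau,
\qquad
p_t^\top\ell_t(u)\le R(u)+4\sigma(u)\sqrt\tau+6M\tau.
$$

The first inequality and convexity give $R(\widehat x)\le U$. The second, together with (10), gives

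$$
U\le R(u)+4\sigma(u)\sqrt\tau+11M\tau.
$$

**Part (b).** Let $\Delta_t=R(x_t)-R(x^\star)$. Apply Lemma 3 to $\ell_t(x^\star)-\ell_t(x_t)$, whose entries lie in $[-M,M]$. Except with probability at most $\delta/2$, every request satisfies

$$
p_t^\top\big(\ell_t(x_t)-\ell_t(x^\star)\big)\ge\Delta_t-4\sqrt{B\tau}\,\Delta_t^{\beta/2}-12M\tau.
$$

Put $\Delta=\sum_t\lambda_t\Delta_t$. By (10) and Jensen's inequality,

$$
\Delta\le4\sqrt{B\tau}\,\Delta^{\beta/2}+13M\tau.
$$

One of the two terms on the right is at least $\Delta/2$, so $\Delta\le\max\{(64B\tau)^{1/(2-\beta)},26M\tau\}$. Convexity gives $R(\widehat x)-R(x^\star)\le\Delta$.

**Part (c).** If $n\ge d^2$, then $d^3\le nd$. Suppose that $n<d^2$. Under (E), $R$ is Lipschitz and has a minimizer $x^\star$. Projected SGD with the standard constant step size satisfies the regret bound [22]

$$
\sum_{i=1}^n\big(\ell(x_i;\xi_i)-\ell(x^\star;\xi_i)\big)\le M\sqrt n.
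$$

The summands lie in $[-M,M]$. By Azuma's inequality, the average iterate has excess risk at most $CM\sqrt{\Lambda/n}$ with probability at least $1-\delta$.

Under (A), set $U=\frac1n\sum_i\ell(x_i;\xi_i)+M\sqrt{\Lambda/n}$. Apply the Azuma–Hoeffding inequality along the iterates and at $x^\star$. Together with the regret bound, this gives

$$
R(\widehat x)\le U\le R(x^\star)+CM\sqrt{\Lambda/n}
$$

with probability at least $1-\delta$. Finally, $n<d^2$ implies $\sqrt{\Lambda/n}\le\tau_n$. ∎

### A.4 Proof of Corollary 1

Let $\mathcal X'=(1-\frac1n)\mathcal X$ and $\varphi=e^{-\alpha\ell(\cdot;\xi)}\ge0$. Concavity gives $\varphi((1-\frac1n)u)\ge(1-\frac1n)\varphi(u)$, and hence

$$
\min_{\mathcal X'}R\le\inf_{\mathcal X}R+\frac2{\alpha n}.
$$

The minimum on the left is attained because $R$ is finite and convex on the interior of $\mathcal X$, which contains $\mathcal X'$. Let $x^\star$ be a minimizer on $\mathcal X'$.

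Take $x\in\mathcal X'$ and $u\in\mathcal X$. The point $x'=x+(x-u)/(2\kappa n)$ is within distance $r/n$ of $x$, so it lies in $\mathcal X$. Moreover, $x$ is a convex combination of $x'$ and $u$ with weight $1/(2\kappa n+1)$ on $u$. Therefore $\varphi(x)\ge\varphi(u)/(3\kappa n)$, and the oscillation of each loss on $\mathcal X'$ is at most

$$
M'=\alpha^{-1}\log(3\kappa n).
$$

Since $1/M'\le\alpha$, the losses are also $(1/M')$-exp-concave. For $x\in\mathcal X'$, write $D=\ell(x;\xi)-\ell(x^\star;\xi)$. Using $\log\cosh a\ge a^2/4$ for $|a|\le1$,

$$
\ell\Big(\frac{x+x^\star}2;\xi\Big)-\frac{\ell(x;\xi)+\ell(x^\star;\xi)}2
\le-M'\log\cosh\frac{D}{2M'}
\le-\frac{D^2}{16M'}.
$$

Taking expectations and using the optimality of $x^\star$ gives $\mathbb ED^2\le8M'(R(x)-R(x^\star))$. Theorem 1(b), with oscillation bound $M'$, $\beta=1$ and $B=8M'$, proves the first claim.

Under (E), use SGD on $\mathcal X$ when $n<d^2$, as in Appendix A.3. The time is then $\widetilde O(nd)$ and the excess risk is at most $C(\alpha^{-1}+M)d\Lambda^4/n$. Choosing $n$ to make this at most $\epsilon$ proves the second claim. ∎

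### A.5 Proof of Theorem 2

Condition (5) makes each $F_i$ Lipschitz, so $F$ has a minimizer $x^\star$. Define

$$
D_i(u,x)=F_i(u)-F_i(x)-\langle g_i(x),u-x\rangle.
$$

Convexity and (5) give $0\le D_i(u,x)\le\langle g_i(u)-g_i(x),u-x\rangle\le2G$. Let

$$
e(x)=\frac1n\sum_iD_i(x^\star,x),
\qquad
H(x)=\langle\bar g(x),x-x^\star\rangle=F(x)-F(x^\star)+e(x).
$$

Both $F(x)-F(x^\star)$ and $e(x)$ lie in $[0,H(x)]$, and $H(x)\le G$. We show that each epoch contracts $H$ in expectation.

**One cut.** Condition on the past up to a request at $x$, with snapshot $y$. Put

$$
E_i=D_i(x^\star,y)\in[0,2G],
\qquad
Z_i=D_i(x^\star,x)+D_i(x,y)\in[0,4G].
$$

Expanding the definitions gives the identity

$$
\langle g_i(x)-g_i(y),x-x^\star\rangle=Z_i-E_i.
\tag{11}
$$

Let $\overline Z=\frac1n\sum_iZ_i$, and let $\widehat Z$ and $\widehat E$ be the averages over the sampled indices. By (11), the answer $v$ satisfies

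$$
H(x)-\langle v,x-x^\star\rangle
=\Big(\overline Z-\frac{10}9\widehat Z\Big)+\Big(\frac{10}9\widehat E-e(y)\Big).
$$

Apply (9) with $c=1/9$. Except with probability $2e^{-k}$, the first bracket is at most $40Gk/m$ and the second is at most $\frac{19}{81}e(y)+20Gk/m$. By the choice of $m$,

$$
H(x)\le\langle v,x-x^\star\rangle+\frac14H(y)+\frac\epsilon{16}.
\tag{12}
$$

**One epoch.** Inequality (12) holds at all requests of the epoch except with probability $2Ne^{-k}=\theta$. By (5), every answer satisfies $|\langle v_t,u-x_t\rangle|\le G+\frac{20}9G\le4G$ for $u\in\mathcal X$. Hence (3) holds with $V=4G$ except with probability $\theta$. When both events hold,

$$
\sum_t\lambda_tH(x_t)\le4G\theta+\frac14H(y)+\frac\epsilon{16}.
$$

Otherwise the sum is at most $G$. The next snapshot $y'$ is drawn from $\lambda$, so

$$
\mathbb E[H(y')\mid y]\le\frac14H(y)+\frac\epsilon{16}+6G\theta\le\frac14H(y)+\frac\epsilon8.
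$$

**All epochs.** After $S=\lceil\log_4(6G/\epsilon)\rceil$ epochs,

$$
\mathbb E[F(y)-F(x^\star)]\le\mathbb EH(y)\le4^{-S}G+\frac\epsilon6\le\frac\epsilon3.
$$

By Markov's inequality, one run succeeds with probability at least $2/3$. We evaluate the output of each run by a full pass and keep the best. An epoch makes at most $n+2mN=\widetilde O(n+dG/\epsilon)$ queries. It spends $O(d)$ time per query and $\widetilde O(d^3)$ time in $\mathsf{Cut}$. ∎

### A.6 Proof of Theorem 3

Scale the losses so that $M=1$, and write $\ell_i(x)=\ell(x;\xi_i)$.

**Capping the weights.** Let $\Phi_W$ be the objective (1) with the added constraints $np_i\le W$. Given $p\in\mathcal P_{\rho,n}$, put $w=np$ and

$$
w_i'=\min\{w_i,W\}+a(1-w_i)_+,
\qquad
a=\frac{\sum_j(w_j-W)_+}{\sum_j(1-w_j)_+},
$$

with $a=0$ if $w=\mathbb 1$. Since $\sum_j(1-w_j)_+=\sum_j(w_j-1)_+$, we have $a\in[0,1]$. Each $w_i'$ lies between $w_i$ and $1$, so $f(w_i')\le f(w_i)$. Also $\sum_iw_i'=n$ and $w_i'\le W$. Thus $w'/n$ is feasible for $\Phi_W$. By (6), it differs from $p$ by moving mass at most $\epsilon/2$, so

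$$
\Phi_W\le\Phi\le\Phi_W+\epsilon/2.
\tag{13}
$$

**The dual.** For $\eta\in\mathbb R$ and $b>0$, define

$$
\Psi_i(x,\eta,b)=\eta+b+\max_{0\le w\le W}\Big\{w(\ell_i(x)-\eta)-\frac{bn}\rho f(w)\Big\},
\qquad
\Psi=\frac1n\sum_i\Psi_i.
$$

Each $\Psi_i$ is jointly convex. Since $f\ge0$, increasing $b$ by $t$ increases $\Psi$ by at most $t$. The uniform weights satisfy Slater's condition, so Lagrange duality gives

$$
\Phi_W(x)=\inf_{\eta\in\mathbb R,\ b>0}\Psi(x,\eta,b).
$$

The function $f$ is minimized at $1$. At $\eta=0$ we can therefore choose every maximizing $w$ to be at least $1$, and at $\eta=1$ at most $1$. The corresponding subgradients in $\eta$ equal $1-w$. Hence we may restrict $\eta$ to $[0,1]$.

Taking $w=1$ shows that $\Psi\ge b$. A point with $\Psi\le\min\Phi_W+\epsilon/8$ thus has $b\le2$. Raising its $b$ to $\epsilon/8$, if necessary, costs at most $\epsilon/8$. Let $b_j=2^{-j}$ for $0\le j\le\lceil\log_2(8/\epsilon)\rceil$, and let $\mathcal Z=\mathcal X\times[0,1]\times[1,2]$. We have shown that

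$$
\min_j\ \inf_{(x,\eta,\nu)\in\mathcal Z}\Psi(x,\eta,b_j\nu)\le\min_{\mathcal X}\Phi_W+\epsilon/4.
\tag{14}
$$

**Checking (5).** Fix $j$ and let $F_i(x,\eta,\nu)=\Psi_i(x,\eta,b_j\nu)$. If $w$ attains the inner maximum, then

$$
\Big(w\,g(x;\xi_i),\ \ 1-w,\ \ b_j-\frac{b_jn}\rho f(w)\Big)
$$

is a subgradient of $F_i$, and one query suffices to compute it. Comparing $w$ with the feasible choice $1$ gives

$$
0\le\frac{b_j\nu n}\rho f(w)\le(w-1)(\ell_i(x)-\eta)\le W.
$$

Since $\nu\ge1$ and $b_j\le1$, the last two coordinates of the subgradient are at most $W$ in absolute value. Together with (B), this proves (5) on $\mathcal Z$ with $G=3W$. After rescaling $\mathcal X$ and translating, $\mathcal Z\subset\mathbb R^{d+2}$ has outer and inner radii with ratio $O(\kappa)$.

**The algorithm.** Apply Theorem 2 for each $j$ with accuracy $\epsilon/4$, dividing the failure probability equally among these problems. Let $(\widehat x,\widehat\eta,\widehat b)$ be the output with the smallest value of $\Psi$, and set $\widehat u=\Psi(\widehat x,\widehat\eta,\widehat b)+\epsilon/2$. By duality, (13) and (14),

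$$
\Phi(\widehat x)\le\Phi_W(\widehat x)+\epsilon/2\le\widehat u\le\min_{\mathcal X}\Phi+\epsilon.
$$

There are $O(\log(2/\epsilon))$ values of $j$, so Theorem 2 gives the stated costs.

**Removing $d^3$ under (E).** If $W/\epsilon\ge d$, then $d^3\le Wd^2/\epsilon$ already. Otherwise, rescale $\mathcal X$ to have diameter one. Then $\mathcal Z$ has diameter $\sqrt3$, and the subgradients of $F_i$ have norm at most $\sqrt3W$. Projected SGD with $\lceil(36W/\epsilon)^2\rceil=O(Wd/\epsilon)$ steps has expected error at most $\epsilon/12$. It therefore reaches accuracy $\epsilon/4$ with probability at least $2/3$. Using it in place of Algorithm 2, with the same repetition and selection, takes time $\widetilde O(nd+Wd^2/\epsilon)$. ∎
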